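# Sharp Limits of Memoryless Control for Long-term Safety and Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic probabilistic certificates aim to keep a stochastic system safe, or to make it recover, in every time window of a fixed length. The controllers they produce are memoryless. We determine how much this restriction can cost for uniformly elliptic control-affine diffusions with a compact convex input set. The cost is measured in long-run risk, against controllers that use arbitrary memory and keep the state bounded in probability. It is governed by one number, the control-to-noise ratio $\kappa$ over a window. For forward invariance, the best memoryless controller loses a factor that is bounded independently of the dimension, the safe set and the risk level. The worst-case factor is $(1+o(1))\kappa/\log\kappa$ as $\kappa\to\infty$. For forward convergence, no finite factor suffices for any $\kappa>0$, and the worst-case loss is a shift of exactly $\sqrt{2\kappa}$ in the Gaussian quantile of the risk. Both lower bounds come from explicit systems, and they limit every certificate that constrains the input through the current state alone.

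## I. Introduction

A safety certificate is useful in real time because it replaces a requirement on trajectories by a test on the current input. Wang, Jing, Kurniawan, Chern and Nakahira [1] proposed such a test for two requirements, each imposed with probability $1-\epsilon$ on every window $[t,t+H]$. The first is that the state stays in the safe set (forward invariance). The second is that it visits the safe set (forward convergence).

With a fixed horizon and margin, their controller is a time-invariant function of the current state. This restriction is justified in [1], [2] by the Markov property of the plant. Any improvement of the certificate that keeps this form is limited by the best memoryless controller. Two features of the problem determine that limit.

*Feature 1: Windows overlap.* Violations that occur close together spoil nearly the same windows. Likewise, an excursion defeats the convergence requirement only after it has lasted for time $H$. The best input can therefore depend on the past even when the plant is Markov.

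*Feature 2: Noise masks the input.* A bounded input needs time to produce an outcome that another input would rarely produce. This limits how quickly a controller can act on what it remembers.

In this paper, we find the balance between these two effects for both requirements.

### A. Related Work

*Approach A: certificates on the current state.* The sufficient condition of [1] was extended to learning-based control in [2]. Neither paper compares it with controllers that have memory. Zhang et al. [3] give an example in which the full history yields safe probability at least $0.992$, while the current state yields at most $0.548$. Their plant is itself non-Markov, whereas ours are Markov and fully observed.

*Approach B: policies with memory in discrete models.* A chance constraint on a single horizon can be handled by adding a binary state [4]. Heck et al. [5] show that probabilistic shields cannot in general be both safe and maximally permissive. Window objectives in finite Markov decision processes are studied in [6], [7]. The work closest to our question is that of Klaška et al. [7], who show by example that memory improves a steady-state sliding-window objective. We know of no earlier sharp bound on this gain for diffusions.

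*Approach C: Markovian projection.* Replacing the input by its conditional mean given the state preserves one-time marginals [8], [9]. Memory is therefore useless for additive long-run costs. Window probabilities are not determined by these marginals. We use the same projection and bound how much it can change them.

### Contribution of this paper

The results hold for the systems of Section III, with a fixed horizon and a fixed safe set. The ratio $\kappa$ is defined in (2).

*Result 1.* For forward invariance, some memoryless controller has steady-state risk at most $5\kappa+55$ times the long-run risk of any given stabilizing controller. For large $\kappa$ the factor improves to $(1+o(1))\kappa/\log\kappa$ (Theorem 1).

*Result 2.* This factor is sharp, including its leading constant. A three-dimensional plant and a controller with one random bit of memory witness it. The lower bound holds even if the memoryless controller may use unbounded inputs, as in [1] (Theorem 2).

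*Result 3.* For forward convergence, the classical change-of-measure bound cannot be improved. For each fixed $\kappa>0$ and as $\epsilon\to0$, there are planar plants on which a timer achieves risk $\epsilon$, while every memoryless controller has long-run risk at least $\epsilon\exp\big((2-o(1))\sqrt{\kappa\log(1/\epsilon)}\big)$ (Theorem 3).

## II. Preliminary

We write $\mathbb 1$ for an indicator, $\Phi$ for the standard normal distribution function, and $\log$ for the natural logarithm. Distances between laws are in total variation. We use Girsanov's theorem and standard facts on Brownian local time [10].

We also use Hajek's drift criterion [11]. Let an adapted sequence $Y_n\ge0$ start from a constant, and let its absolute increments have a uniformly bounded conditional exponential moment. Suppose the conditional mean increment is at most $-c<0$ whenever $Y_n\ge L$. Then the laws of $Y_n$ are tight.

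## III. Problem Statement

### A. Control System Description

The plant is
$$dX_t=\big(f(X_t)+g(X_t)U_t\big)dt+\sigma(X_t)\,dW_t ,\qquad U_t\in\mathcal U. \tag{1}$$
Each coordinate of the state is a real number or an angle. The maps $f,g,\sigma$ are Lipschitz, $\sigma$ is square and invertible, and $g,\sigma,\sigma^{-1}$ are bounded. The input set $\mathcal U$ is compact and convex. The safe set $\mathcal C$ is closed.

A *controller* is a progressively measurable input on a filtered space carrying a solution of (1). It may use the past and additional randomness. It is *stabilizing* if the laws of $X_t$, $t\ge0$, are tight. It is *memoryless* if $U_t=K(X_t)$ for a Borel map $K$. In that case the closed loop has a unique strong solution and is strong Markov [9], [12]. We denote its generator by $\mathcal A^K$.

For a horizon $H$, the *control-to-noise ratio* is
$$\kappa=\frac H2\,\sup_x\ \sup_{u,u'\in\mathcal U}\big|\sigma(x)^{-1}g(x)(u-u')\big|^2 . \tag{2}$$

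We need two known facts about (1).

**(F1)** [9, Chs. 2–3]. Let $(X,U)$ be a stationary solution with $X_t\sim\nu$, and let $K(x)=\mathbb E[U_t\mid X_t=x]$. Then $\nu$ is invariant for the closed loop under $K$, whose law converges to $\nu$ from every initial state.

**(F2)** [9], [13]. Let $K$ be memoryless and let $k\ge0$ be bounded and continuous. The function $w(t,x)=\mathbb E_x^K\exp(-\int_0^tk(X_s)ds)$ is continuous, lies in $W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$, and solves $\partial_tw=\mathcal A^Kw-kw$ almost everywhere. Itô's formula holds for such functions along every solution of (1).

### B. Probabilistic Characterization of Safe Behaviours

The risks of failing forward invariance and forward convergence are
$$r^{\rm I}_t=\mathbb P\big(\exists \tau\in[t,t+H]:X_\tau\notin\mathcal C\big),\qquad r^{\rm C}_t=\mathbb P\big(\forall \tau\in[t,t+H]:X_\tau\notin\mathcal C\big).$$
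The specifications of [1] ask that $r_t\le\epsilon$ for all $t$. That paper allows the window to be evaluated under either a nominal controller or the applied one. We use the applied one, so $r_t$ is the probability of an actual failure.

For either risk, put
$$R=\liminf_{T\to\infty}\frac1T\int_0^Tr_t\,dt .$$
A controller with $R>\epsilon$ violates the specification.

### C. Design goals

Consider all plants with ratio at most $\kappa$, all safe sets, and all stabilizing controllers $U$. Let $\Gamma(\kappa)$ be the infimum of the constants $\Gamma$ for which there is always a stabilizing memoryless $K$ with
$$R^{\rm I}(K)\le\Gamma\,R^{\rm I}(U).$$
Define $\Sigma(\kappa)$ in the same way for the inequality
$$R^{\rm C}(K)\le\Phi\big(\Phi^{-1}(R^{\rm C}(U))+\Sigma\big).$$
Our goal is to determine these two quantities. Section IV gives upper bounds, and Section V gives matching examples.

## IV. What Memoryless Control Can Guarantee

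Define
$$\bar\Gamma(\kappa)=\inf_{N,p,a}\left\{N+\frac{(1+a)^p}{pa}\exp\Big(\frac{p\kappa}{(p-2)N}\Big)+\frac{2(p-1)^{p-2}\kappa}{a}\right\}, \tag{3}$$
where $N\ge1$ is an integer, $p>2$ and $a>0$.

**Theorem 1.** *Let $U$ be a stabilizing controller for (1). For each of the two risks there is a stabilizing memoryless controller $K$ such that, from every initial state,*
$$\lim_{t\to\infty}r_t^{\rm I}(K)\le\bar\Gamma(\kappa)\,R^{\rm I}(U), \tag{4}$$
*respectively*
$$\lim_{t\to\infty}r_t^{\rm C}(K)\le\Phi\big(\Phi^{-1}(R^{\rm C}(U))+\sqrt{2\kappa}\big). \tag{5}$$
*If the closed loop starts from its invariant law, the bound holds at every $t$. Moreover, $\bar\Gamma(\kappa)\le5\kappa+55$, and $\bar\Gamma(\kappa)\le(1+o(1))\kappa/\log\kappa$ as $\kappa\to\infty$.*

*Proof (Theorem 1).* **Step 1: a stationary solution.** Choose $T_j\to\infty$ along which the average risk tends to $R(U)$. Restart the pair $(X,\int U\,dt)$ at an independent uniform time in $[0,T_j]$. The resulting path laws are tight, because $U$ is stabilizing and $\mathcal U$ is compact.

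Any limit law is shift invariant. Its second component has derivative in $\mathcal U$, by convexity. The martingale problem for (1) passes to the limit, since the coefficients are continuous and the input enters affinely. We thus obtain a stationary solution, again written $(X,U)$, which we index by $t\ge-H$.

Both failure events are open in path space. The risk $\epsilon$ of the stationary solution is therefore at most $R(U)$. Take $\nu$ and $K$ from (F1). It remains to bound the risk of $K$ started from $\nu$. Put
$$\iota=\kappa/H,\qquad \vartheta_t=\sigma^{-1}g(X_t)\big(U_t-K(X_t)\big),$$
so that $|\vartheta_t|^2\le2\iota$.

**Step 2: forward convergence.** This step is classical. With an independent Brownian motion $W'$, let
$$M=-\int_0^H\vartheta_t\cdot dW_t+\int_0^H\sqrt{2\iota-|\vartheta_t|^2}\,dW'_t .$$
By Lévy's characterization, $M\sim N(0,2\kappa)$. Under the measure with density $e^{M-\kappa}$, the process $X$ on $[0,H]$ is the closed loop of $K$ started from $\nu$. Among events of original probability $\epsilon$, a superlevel set of $M$ has the largest new probability. That probability is $\Phi(\Phi^{-1}(\epsilon)+\sqrt{2\kappa})$, which proves (5).

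**Step 3: a safe window is rarely followed at once by a violation.** We turn to forward invariance. Fix $N,p,a$ and let $h=H/N$. Let $\rho(l)$ be the probability that a window of length $l$ contains an unsafe time. Then
$$\rho(l+h)-\rho(l)=\mathbb P\big(\text{safe on }[-l,0],\ \text{unsafe somewhere in }(0,h]\big)$$
is nonincreasing in $l$. Its values at $l=0,h,\dots,H-h$ sum to at most $\rho(H)=\epsilon$, so its value at $l=H$ is at most $\epsilon/N$.

Let $E$ be the event that $X$ is safe on $[-H,0]$. Let $\tau=\inf\{t\ge0:X_t\notin\mathcal C\}$ and $I_t=\mathbb 1_E\mathbb 1\{t<\tau\}$. With $\beta_t=\mathbb P(I_t=0\mid X_t)$, we obtain
$$\mathbb P(E,\ \tau<h)\le\epsilon/N,\qquad \mathbb E\beta_t\le2\epsilon\quad(0\le t<h). \tag{6}$$

Write $u_i=\mathbb E[U_t\mid X_t,I_t=i]\in\mathcal U$. Since $K(X_t)=(1-\beta_t)u_1+\beta_tu_0$, we have $u_1-K(X_t)=\beta_t(u_1-u_0)$. Hence
$$\big|\mathbb E[\vartheta_t\mid X_t,I_t=1]\big|\le\sqrt{2\iota}\,\beta_t . \tag{7}$$
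The factor $\beta_t$ in (7) is what will make the final bound linear in $\epsilon$.

**Step 4: the risk of $K$ on a short window.** Let $k_j(x)=j\min(1,\operatorname{dist}(x,\mathcal C))$ and
$$v(t,x)=1-\mathbb E^K_x\exp\Big(-\int_0^{h-t}k_j(X_s)\,ds\Big).$$
Since $k_j=0$ on $\mathcal C$, (F2) gives
$$dv(t,X_t)=\sigma^\top\nabla v\cdot(\vartheta_t\,dt+dW_t)\qquad(t<\tau\wedge h).$$
The drift of $v^2$ is at least $\frac12|\sigma^\top\nabla v|^2-4\iota$. Localization then shows that $\mathbb E\int_0^{\tau\wedge h}|\sigma^\top\nabla v|^2dt<\infty$, which justifies the expectations below.

Set
$$\gamma=\frac{\iota}{p-2},\qquad V_t=ae^{\gamma t}v(t,X_t),\qquad \zeta_t=ae^{\gamma t}\sigma^\top\nabla v(t,X_t).$$
The drift of $(1+V_t)^p$ is
$$p(1+V)^{p-1}\Big[\gamma V+\zeta\cdot\vartheta+\frac{p-1}{2(1+V)}|\zeta|^2\Big].$$
Both $V_t$ and $\zeta_t$ are functions of $(t,X_t)$. Condition on $X_t$ and $I_t=1$, apply (7), and minimize over $|\zeta|$. The conditional drift is at least
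$$p(1+V)^{p-1}\Big[\frac{\iota V}{p-2}-\frac{\iota\beta^2(1+V)}{p-1}\Big]\ \ge\ \frac{p\iota\beta^2}{p-1}(1+V)^{p-1}\Big[\frac V{p-2}-1\Big].$$
The right side is negative only when $1+V<p-1$. It is therefore at least $-p(p-1)^{p-2}\iota\beta$.

Now integrate up to $\tau\wedge h$ on the event $E$. At the start, $(1+V_0)^p-1\ge pa\,v(0,X_0)$. At the end, $V=0$ unless $\tau<h$. By (6),
$$pa\,\mathbb E[\mathbb 1_Ev(0,X_0)]\le(1+a)^pe^{p\gamma h}\frac\epsilon N+2p(p-1)^{p-2}\frac{\kappa\epsilon}N. \tag{8}$$

As $j\to\infty$, $v(0,x)$ increases to the probability that the closed loop of $K$ from $x$ is unsafe somewhere in $[0,h]$. Its average under $\nu$ is at most $\mathbb P(E^c)=\epsilon$ plus the right side of (8) divided by $pa$. A union bound over $N$ consecutive short windows gives $\epsilon$ times the expression in (3). Since $K$ does not depend on $N,p,a$, this proves (4).

**Step 5: the constants.** The choice $p=3$, $a=1$, $N=\lfloor\kappa\rfloor+1$ gives
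$$\bar\Gamma(\kappa)\le5\kappa+1+\tfrac83e^3\le5\kappa+55.$$
For large $\kappa$, fix $p>3$ and take
$$a=\log^2\kappa,\qquad N=\Big\lceil\frac p{p-3}\,\frac\kappa{\log\kappa}\Big\rceil .$$
The exponential in (3) is then at most $\kappa^{1-1/(p-2)}$, so the last two terms are $o(\kappa/\log\kappa)$. Thus $\limsup_\kappa\bar\Gamma(\kappa)\log\kappa/\kappa\le p/(p-3)$. Let $p\to\infty$. ∎

## V. Worst-case Examples

### A. Forward Invariance

#### 1) Settings

The plant has a clock $x$, a test statistic $y$ and a battery $z$, and it works in rounds. In each round, $y$ is erased and then driven by the input. If $y$ reaches a threshold, the round ends early, the state crosses a hazard, and the battery is charged. Otherwise the round times out and the battery loses charge. An empty battery is unsafe, so some crossings are necessary.

A controller with memory can group the crossings together. To deny this to a memoryless controller, we make the changes of charge exponential, so that the battery level does not reveal the last outcome. This device is in the spirit of Burke's theorem for queues [14]. The threshold rule is a one-sided version of Wald's sequential test [15].

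Fix $s>0$. For large $H$ set
$$m=\tfrac12\log H,\qquad D=\frac H{\sqrt{\log H}},\qquad q=\frac{sD}H,\qquad \omega=H^{-2}.$$
A small $\delta>0$ will be chosen after $H$. For an arc $J$, let $\chi_J$ be a smooth function with values in $[0,1]$ that equals $1$ on $J$ and $0$ at distance at least $\delta$ from $J$.

The state is $(x,y,z)\in(\mathbb R/7\mathbb Z)\times(\mathbb R/4D\mathbb Z)\times\mathbb R$, and
$$\begin{aligned}
dx&=\big[1-(1-D^{-1})\chi_{[2,3]}(x)\big(1-\chi_{[m,2D]}(y)\big)\big]dt+\delta\,dW^1,\\
dy&=\big[\chi_{[2,3]}(x)\,u-\Lambda\chi_{[-1,1]}(x)\sin\tfrac{\pi y}{2D}\big]dt+dW^2,\\
dz&=c(x)\big[\chi_{[0,2D]}(y)-q\big]dt+\delta\,dW^3 .
\end{aligned} \tag{9}$$
We take $\mathcal U=[-1,1]$, so $\kappa=2H$. The unsafe set is the union of $\{z<0\}$ and the *hazard* $\{|x-5|<\frac12,\ 0<y<2D\}$. Given $\delta$, we choose $c$ and $\Lambda$ as follows.

*Choice of $c$.* Let $L^v$ be the total occupation density at level $v$ of the process $t+\delta W_t$. It is continuous in $v$, and it is exponential with mean $1$ for each $v\ge0$. By Scheffé's lemma there is $w\in(0,\delta]$ with $\mathbb E|L^v-L^0|\le\delta^2$ for $0\le v\le w$. Let $c\ge0$ be smooth and supported in $[5,5+w]$, with integral $1$.

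*Choice of $\Lambda$.* Let $\nu_\Lambda$ be the invariant law of $dy=-\Lambda\sin\frac{\pi y}{2D}\,dt+dW$ on the circle. Take $\Lambda$ so large that $\nu_\Lambda(|y|>\delta)\le\delta$ and, from every start, the law at times $t\ge\frac12$ is within $\delta$ of $\nu_\Lambda$.

To see that this is possible, note that the mean time to reach $0$ from $2D$ is
$$2\iint_{0<y<y'<2D}\exp\Big(-2\Lambda\int_y^{y'}\sin\tfrac{\pi r}{2D}\,dr\Big)dy\,dy',$$
which tends to $0$ as $\Lambda\to\infty$. Under a monotone coupling of the distances to $0$, all copies can be merged at that hitting time.

#### 2) Results

**Theorem 2.** *Fix $s>0$. For each large $H$, $\delta$ can be chosen so that (9) has the following properties as $\kappa=2H\to\infty$.*

*(a) Every locally bounded Borel feedback $K$, with or without the constraint $|K|\le1$, satisfies*
$$R^{\rm I}(K)\ge\frac s{1+s}-o(1)$$
*from every initial state. The error term is uniform in $K$ and in the initial state.*

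*(b) There is a stabilizing controller with $|U_t|\le1$, depending only on the current state and a two-state Markov chain, that from a deterministic initial state satisfies*
$$\sup_{t\ge0}r^{\rm I}_t\le(s+o(1))\frac{\log\kappa}\kappa .$$

Lift $x$ to the real line. A *round* starts at a multiple of $7$ and ends when $x$ first reaches the next multiple. Write $\Delta$ for its length and $S'$ for the first time at which the clock has advanced by $5$. Put $A=\mathbb 1\{0<y_{S'}<2D\}$. If $A=1$, the time $S'$ is unsafe. The proof rests on the one-round estimates of Lemma 1, which is given after it.

*Proof (Theorem 2).* **(a)** Let $S_0<S_1<\cdots$ be the starting times of the rounds, and let $N$ be the number of rounds that start before $T$. The drift of the clock lies in $[1/D,1]$, so $\mathbb ES_0<\infty$ and $\mathbb EN\le T+O(1)$. In this part, $O(1)$ means bounded as $T\to\infty$.

Put $H'=H-D-7$. Let $G_n$ indicate that the state is safe throughout $[S_{n+1},S_{n+1}+H']$. Because $K$ is memoryless,
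$$\mathbb E[G_n\mid\mathcal F_{S_{n+1}}]=F(y_{S_{n+1}},z_{S_{n+1}})$$
for a single Borel function $F$. This function vanishes for $z<0$, so the function $\Psi$ of Lemma 1(ii) is nonnegative. Summing (13) over the rounds $n<N$ gives
$$\mathbb E\sum_{n<N}A_nG_n\ \ge\ q\,\mathbb E\sum_{n<N}G_n-\omega T-O(1). \tag{10}$$

Let $R_T=T^{-1}\int_0^Tr_t^{\rm I}dt$. Suppose that $[t,t+H]$ is safe, that $t$ lies in round $n$, and that $S_{n+1}-t\le D+7$. Then $G_n=1$. With Lemma 1(i), this yields
$$T(1-R_T)\le(D+7)\,\mathbb E\sum_{n<N}G_n+\omega T+O(1). \tag{11}$$

The unsafe times $S'_n$ of the rounds with $A_nG_n=1$ are more than $H'$ apart. The intervals $[S_n'-H',S_n']$ are thus disjoint, and every window starting in one of them is unsafe. All but the first and last of them lie in $[0,T]$. Hence
$$TR_T\ge H'\,\mathbb E\sum_{n<N}A_nG_n-O(1). \tag{12}$$

Let $s'=qH'/(D+7)$. Combining (10)–(12) and letting $T\to\infty$ gives
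$$R^{\rm I}\ge s'(1-R^{\rm I}-\omega)-\omega H'.$$
Since $s'\to s$ and $\omega H\to0$, part (a) follows.

**(b)** Under a constant input $\pm1$, the pair $(x,y)$ is an elliptic diffusion on a torus and is uniformly ergodic. Let $J_\pm$ be the stationary mean drift of $z$.

By (13) with $F\equiv1$, the mean change of $z$ in a round is within $\omega$ of $\mathbb EA-q$. Sum this over the rounds that start before $T$, and sum their lengths. The last round overshoots $T$ by $O(\sqrt T)$ in mean, by the second moment bound in Lemma 1(i). Parts (i), (iii) and (iv) then give
$$J_+\ge\frac{1-o(1)}m,\qquad -(1+o(1))\frac qD\le J_-<0 .$$
Set $\theta=|J_-|/J_+$. Then
$$0<\theta\le(s+o(1))\frac mH,\qquad \theta J_++(1-\theta)J_-=\theta|J_-|>0 .$$

Let $b_t\in\{0,1\}$ be an independent Markov chain with $b_0=0$. It jumps up at rate $\lambda\theta$ and down at rate $\lambda(1-\theta)$. Start the plant at $(0,0,z^*)$ and apply
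$$U_t=\begin{cases}+1,& b_t=1\text{ and }z_t<z^*,\\-1,&\text{otherwise.}\end{cases}$$

*The battery.* Above $z^*$ the input is $-1$, for which the stationary mean drift is $J_-<0$. Below $z^*$ the input is $2b_t-1$. Under that input $(x,y,b)$ is uniformly ergodic. As $\lambda\to0$, the bit is constant over any fixed mixing time with probability tending to $1$, so the stationary mean drift tends to $\theta J_++(1-\theta)J_->0$. Fix $\lambda\le H^{-2}$ for which it is positive.

The drift of $z$ is bounded. Hence there are $T_1$ and $L$ such that $|z-z^*|$ decreases in mean by at least $1$ over time $T_1$ whenever it starts above $L$. By Hajek's criterion, $z_t-z^*$ is tight, so the controller is stabilizing. The law of the process $z-z^*$ does not depend on $z^*$. We can therefore take $z^*$ so large that each window meets $\{z<0\}$ with probability at most $\omega$.

*The hazard.* Fix $t$ and let $t_0=\max(0,t-8D)$. The bit is nonzero somewhere in $[t_0,t+H]$ with probability at most $\theta+\lambda\theta(H+8D)$. Otherwise the state agrees on this interval with the solution that uses $u\equiv-1$ from $t_0$ onward.

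For that solution, count rounds afresh from $t_0$. Since the clock drift is at least $1/D$, the first round starts by time $t$, except with probability $8D\delta^2$. We take $\delta$ small enough that this is at most $\omega$. By Lemma 1(iv), the expected number of rounds starting in $[t_0,t+H]$ is $O(H/D)$. Each of them enters the hazard with conditional probability $O(1/H)$. Altogether,
$$r^{\rm I}_t\le(1+o(1))\theta+O(1/D)+2\omega\le(s+o(1))\frac{\log H}{2H},$$
uniformly in $t$. ∎

**Lemma 1.** *For large $H$ and all sufficiently small $\delta$, the following estimates hold for a round that starts at time $0$. They are uniform in $(y_0,z_0)$, and (i) and (ii) are also uniform in the input, whether or not $|u|\le1$.*

*(i) $\mathbb E\Delta^2$ is bounded in terms of $D$, and $\mathbb E(\Delta-D-7)^+\le\omega$.*

*(ii) Let $F(y,z)\in[0,1]$ be Borel, and let $\Psi(z)=\int_0^z\int F(y,z')\,\nu_\Lambda(dy)\,dz'$. Then*
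$$\big|\mathbb E\big[\Psi(z_\Delta)-\Psi(z_0)-(A-q)F(y_\Delta,z_\Delta)\big]\big|\le\omega . \tag{13}$$

*(iii) If $u\equiv1$, then $\mathbb E\Delta\le m+O(1)$ and $\mathbb EA=1-o(1)$ as $H\to\infty$.*

*(iv) If $u\equiv-1$, then with probability $1-O(1/H)$ the round avoids the hazard and $\Delta\ge D$.*

*Proof.* Take $x_0=0$. We write $o_\delta$ for a quantity that tends to $0$ as $\delta\to0$ with $H$ fixed, in probability if it is random. All such terms are uniform in the start, the input and $F$.

**(i)** The bound $x_t\ge t/D+\delta W^1_t$ controls $\mathbb E\Delta^2$ uniformly for $\delta\le1$. With probability $1-o_\delta$, we have $|\delta W_t^1|\le\sqrt\delta$ for all $t\le8D$. On this event the clock never retreats by more than $2\sqrt\delta$ during the round. It reaches $2$ at time $2+o_\delta$, crosses $[2,3]$ in a time $\Theta\le D+o_\delta$, and then advances at unit speed up to an error $o_\delta$. Thus $\Delta=6+\Theta+o_\delta$, and the second moment bound gives (i).

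**(ii)** After first reaching $4$, the clock returns to $3+\delta$ only with probability $o_\delta$. Up to an event of that probability, we may delete the terms containing $\chi_{[2,3]}$ for the rest of the round. The input then has no further effect, and $y$ is a Brownian motion until $x$ reaches $6-\delta$.

The time $S'$ comes $1+o_\delta$ after the clock reaches $4$, and $c(x_t)\ne0$ only for $t\in[S',S'+o_\delta]$. Brownian motion at time $1$ has a bounded density, so $y$ is near $0$ or $2D$ during this interval only with probability $o_\delta$. With probability $1-o_\delta$, therefore, $\chi_{[0,2D]}(y_t)=A$ whenever $c(x_t)\ne0$.

Let $\alpha=A-q$. Define $L^v$ from the increments of $W^1$ after $S'$, and put $\xi=L^0$. This variable is exponential with mean $1$ and independent of $\mathcal F_{S'}$. With probability $1-o_\delta$,
$$z_\Delta=z_{S'}+\alpha\xi+\alpha\int c(5+v)(L^v-L^0)\,dv+\delta\,(W^3_\Delta-W^3_{S'}). \tag{14}$$
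The integral has mean absolute value at most $\delta^2$.

Condition on $\mathcal F_{S'}$ and on all later increments of $W^1$. The right side of (14) is then a Gaussian variable that depends only on $W^3$. Its variance is $\delta^2(2+o_\delta)$, and its mean is $z_{S'}+\alpha\xi+\delta\,o_\delta$. The variable $y_\Delta$ depends only on $W^2$. With probability $1-o_\delta$ it has felt the full erasing drift during the last half unit of time, and then its law is within $\delta$ of $\nu_\Lambda$.

Given $\mathcal F_{S'}$ alone, the law of $(y_\Delta,z_\Delta)$ is thus within $o_\delta$ of
$$\nu_\Lambda\otimes\operatorname{Law}\big(z_{S'}+\alpha\xi+\sqrt2\,\delta Z\big),$$
where $Z$ is an independent standard normal variable. Dropping the last term costs another $o_\delta$, because $\alpha\in\{-q,1-q\}$ and translation is continuous in $L^1$. Consequently,
$$\begin{aligned}\mathbb E[\alpha F(y_\Delta,z_\Delta)]&=\mathbb E[\alpha\Psi'(z_{S'}+\alpha\xi)]+o_\delta\\&=\mathbb E[\Psi(z_{S'}+\alpha\xi)-\Psi(z_{S'})]+o_\delta .\end{aligned} \tag{15}$$
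The second equality is integration by parts against the exponential density.

The function $\Psi$ is $1$-Lipschitz, and both $z_{S'}-z_0$ and $z_\Delta-z_{S'}-\alpha\xi$ are $o_\delta$. To deduce (13) from (15), it suffices to prove uniform integrability of $\Xi=\int_0^\Delta c(x_t)dt$ as $\delta\to0$. The periodic function
$$\varphi(x)=\int_0^\infty2\delta^{-2}e^{-2r/\delta^2}c(x-r)\,dr$$
satisfies $\varphi+\frac{\delta^2}2\varphi'=c$ and $\int_0^7\varphi=1$. It is uniformly $o_\delta$ on the arc $[1,4]$, outside which the clock drift equals $1$. Itô's formula for a primitive of $\varphi$ gives $\mathbb E\Xi=1+o_\delta$. Since $\Xi\ge0$ and $\Xi-\xi=o_\delta$,
$$\mathbb E|\Xi-\xi|=\mathbb E(\Xi-\xi)+2\,\mathbb E(\xi-\Xi)^+=o_\delta .$$
This proves (ii).

**(iii) and (iv)** By the choice of $\Lambda$, we have $y=o_\delta$ at time $1-2\sqrt\delta$. This remains true until erasure ends at time $1+o_\delta$, since the erasing drift points toward $0$. Put $B_r=W^2_{2+r}-W^2_1$. For a constant input $u$, uniformly until the clock has passed the hazard,
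$$y_{2+r}=B_r+u\min(r,\Theta)+o_\delta .$$

Let $u=1$. The clock has unit drift while $y\in[m,2D]$, so
$$\Theta\le1+o_\delta+\operatorname{Leb}\{r\in[0,D+1]:\ B_r+r\notin[m+1,2D-1]\}.$$
The last term has mean $m+O(1)$. With probability tending to $1$ as $H\to\infty$, we also have $|B_r|\le m/4$ for all $r\le2m$. In that case $3m/4-1\le\Theta\le5m/4+3$, and hence $A=1$. This proves (iii).

Let $u=-1$. Consider the event that $B_r-r<m-1$ for all $r\ge0$ and $|B_r|\le D/2$ for all $r\le D+4$. By the maximal inequality for the martingale $e^{2(B_r-r)}$ and a Gaussian tail bound, its complement has probability at most
$$e^{2-2(m-1)}+O(e^{-D/10})=O(1/H).$$
On this event, $y$ stays away from $[m,2D]$ during the crossing, so $\Theta=D+o_\delta$. Afterward $y\in(-2D,0)$ while $|x-5|<\frac12$. This proves (iv). ∎

### B. Forward Convergence

#### 1) Settings

Here a strong drift returns a coordinate $y$ to the safe set. The input can speed up the return, but it drains a battery that refills very slowly. A timer saves the input for old excursions. A memoryless controller cannot do so, because the states visited by long excursions are visited far more often by short ones.

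Fix $\kappa>0$ and take $H=1$. For a large parameter $\mu$, let
$$\begin{aligned}dy&=\big(\mu f_0(\mu y)-u\big)dt+dW^1,\\ dz&=\mu^{-1}\big(e^{-\mu}-u\big)dt+dW^2,\end{aligned} \tag{16}$$
where $f_0(y)=-\max(-1,\min(1,y+1))$. The safe set is $\mathcal C=\{y\le0,\ z\ge0\}\subset\mathbb R^2$. The input set is $[0,\bar u]$ with $\bar u=\sqrt{2\kappa/(1+\mu^{-2})}$, so the ratio (2) equals $\kappa$.

#### 2) Results

**Theorem 3.** *Fix $\kappa>0$. As $\mu\to\infty$, system (16) has the following properties.*

*(a) Every memoryless controller with values in $[0,\bar u]$ satisfies $R^{\rm C}\ge\Phi(-\mu-o(1))$, uniformly in the controller and the initial state.*

*(b) A stabilizing controller with one timer satisfies $\sup_{t\ge0}r_t^{\rm C}\le\Phi(-\mu-\sqrt{2\kappa}+o(1))$ from a deterministic initial state.*

*Proof (Theorem 3).* For bounded $c$ we have $\log\Phi(-\mu-c)=-\mu^2/2-c\mu+O(\log\mu)$. It therefore suffices to estimate the logarithms of the risks to within $o(\mu)$. Implied constants depend only on $\kappa$.

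**(a)** Let $K$ be memoryless. We may assume $R^{\rm C}\le e^{-\mu}$, since otherwise the claim holds. Let $\nu_T$ be the law of the state at a uniform time in $[0,T]$, where $T$ is large and lies in a sequence that attains $R^{\rm C}$.

*The input is rarely used.* From any state with $z<0$, the battery stays negative throughout the time interval $[1,2]$ with probability bounded below by a positive constant. Hence $\nu_T(z<0)=O(e^{-\mu})$. Apply Itô's formula to a nonnegative primitive of $\min(1,e^{z/\mu})$. As $T\to\infty$ it gives
$$\int_{z\ge0}K\,d\nu_T\le e^{-\mu}+\tfrac12\nu_T(z<0)+o(1).$$
Thus $\int K\,d\nu_T=O(e^{-\mu})$ for large $T$. Itô's formula for $y^2$ gives $\int|y|\,d\nu_T=O(1/\mu)$.

Set $\ell=\mu^{-1/3}$ and $t_0=\mu^{-4/3}$. Let $\mathbb P$ be the law of the closed loop started from $\nu_T$ conditioned on $|y|\le\ell$. The conditioning event has probability at least $\frac12$, so
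$$\mathbb E K(X_t)=O(e^{-\mu})\qquad(0\le t\le2). \tag{17}$$
Let $\mathcal T$ be the event that $0<y_t<\ell$ throughout $[t_0,t_0+1]$. The average risk over $[t_0,T+t_0]$ is at least $\frac12\mathbb P(\mathcal T)$, so we must bound $\mathbb P(\mathcal T)$ from below.

*The input is also rarely used by Brownian paths in this tube.* Write $\mathcal E$ for any factor $e^{O(\mu^{2/3})}$. Let $\mathbb Q$ have the same initial law as $\mathbb P$ and no drift. For $t\in[t_0,2]$, define $\mathbb Q_t$ like $\mathbb Q$, except that $y$ follows its uncontrolled equation until time $t-t_0$.

The drifts of $\mathbb Q_t$ and $\mathbb P$ differ by $O(1)$ before $t-t_0$ and by $O(\mu)$ afterward. On $[0,t]$, the density $d\mathbb Q_t/d\mathbb P$ thus has second moment at most $\mathcal E$. By Cauchy–Schwarz and (17),
$$\mathbb E^{\mathbb Q_t}K(X_t)\le\mathcal Ee^{-\mu/2}.$$

Fix the initial state. Under both $\mathbb Q_t$ and $\mathbb Q$, the variables $y_t$ and $z_t$ are independent, and $z_t$ has the same law. Under $\mathbb Q_t$, the inward drift gives $|y_{t-t_0}|\le2\ell$ with probability at least $\frac12$. Since $\ell^2/t_0=\mu^{2/3}$, the density of $y_t$ on $(0,\ell)$ is then at least $1/\mathcal E$. Under $\mathbb Q$ it is at most $t_0^{-1/2}$. Hence
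$$\mathbb E^{\mathbb Q}\big[K(X_t)\mathbb 1\{0<y_t<\ell\}\big]\le\mathcal Ee^{-\mu/2}\qquad(t_0\le t\le2). \tag{18}$$

*Change of measure.* Brownian motion reaches the middle third of $(0,\ell)$ at time $t_0$ with probability at least $e^{-O(\ell^2/t_0)}$. From there it stays in $(0,\ell)$ for one unit of time with probability at least $e^{-O(1/\ell^2)}$. So $\mathbb Q(\mathcal T)\ge1/\mathcal E$.

Let $b=\big(-K,\ \mu^{-1}(e^{-\mu}-K)\big)\mathbb 1\{0<y<\ell\}$. On $\mathcal T$, the interval $[t_0,t_0+1]$ contributes
$$-\frac{\mu^2}2-\mu(y_{t_0+1}-y_{t_0})+\Big[\int b\cdot dX+\mu\int b_1\,dt-\frac12\int|b|^2dt\Big]$$
to $\log(d\mathbb P/d\mathbb Q)$. The second term is at least $-\mu\ell=-\mu^{2/3}$. By (18) and the inequalities of Chebyshev and Markov, the bracket is at least $-1$ outside an event of $\mathbb Q$-probability $e^{-\mu/3}$. This is at most $\mathbb Q(\mathcal T)/4$.

The interval $[0,t_0]$ contributes a martingale with quadratic variation $O(\mu^{2/3})$, minus half that variation. For a large constant $C$, this contribution is at least $-C\mu^{2/3}$ outside another event of probability at most $\mathbb Q(\mathcal T)/4$. Therefore
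$$\mathbb P(\mathcal T)\ge\exp\big(-\mu^2/2-O(\mu^{2/3})\big),$$
which proves (a).

**(b)** Start at $(0,z^*)$. Let $O_t$ indicate that $y$ has been positive throughout the last $\mu^{-1/2}$ units of time. Apply $\bar u$ if $O_t=1$ or $z_t\ge z^*$, and apply $0$ otherwise. The closed loop exists by Girsanov's theorem.

For any nonnegative input, the drift of $V=e^{\mu y}$ is at most $-\frac12\mu^2V+2\mu^2$. Thus $\mathbb EV_t\le4$. While $y>0$, we have $V>1$ and the drift equals $-(\frac12\mu^2+\mu u)V$. Optional stopping gives
$$\begin{aligned}\mathbb P(y>0\text{ on }[t,t+1])&\le4\exp\big(-\tfrac12\mu^2-\mu\bar u(1-\mu^{-1/2})\big)\\&=\exp\big(-\tfrac12\mu^2-\mu\sqrt{2\kappa}+o(\mu)\big).\end{aligned} \tag{19}$$

It remains to control the battery. Both $y_t$ and $(z_t-z^*)^+$ are tight, because their drifts point inward and are bounded away from zero outside a compact set. For the lower tail of $z$,
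$$z^*-z_t\le\sup_{0\le r\le t}\Big[\mu^{-1}\int_r^t(\bar uO_\tau-e^{-\mu})\,d\tau-(W^2_t-W^2_r)\Big]. \tag{20}$$

Let $\bar y$ be a two-sided stationary solution of the uncontrolled equation, driven by the same $W^1$ after time $0$, and let $\bar O$ be its timer indicator. The event $\{\bar y_0\ge0\}$ has positive probability and is independent of the controlled process. On this event, comparison gives $y\le\bar y$ and hence $O\le\bar O$.

The process $\bar O$ is stationary and ergodic. The argument for (19) gives
$$\mathbb E\bar O_t\le4e^{-\mu^{3/2}/2}<e^{-\mu}/\bar u.$$
Replace $O$ by $\bar O$ in (20) and extend the supremum to all $r\le t$. By the ergodic theorem the result is finite almost surely, and its law does not depend on $t$. So $z_t-z^*$ is tight, and the controller is stabilizing.

The law of the process $z-z^*$ does not depend on $z^*$. For large $z^*$, each window therefore meets $\{z<0\}$ with probability at most $e^{-\mu^2}$. Together with (19), this proves (b). ∎

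### C. Consequences for Myopic Certificates

**Corollary 1.** *For the plants and controllers of Section III,*
$$\lim_{\kappa\to\infty}\frac{\Gamma(\kappa)}{\kappa/\log\kappa}=1,\qquad\text{and}\qquad \Sigma(\kappa)=\sqrt{2\kappa}\ \text{ for every }\kappa>0 .$$
*For forward convergence, no finite multiplicative bound holds at any $\kappa>0$.*

*Proof (Corollary 1).* Theorem 1 gives both upper bounds. Theorem 2 gives $\liminf_\kappa\Gamma(\kappa)\log\kappa/\kappa\ge1/(1+s)$ for every $s>0$, and we let $s\to0$. Theorem 3 gives $\Sigma(\kappa)\ge\sqrt{2\kappa}$.

Finally, let $\epsilon$ be the bound in Theorem 3(b), so that $\mu=(1+o(1))\sqrt{2\log(1/\epsilon)}$. The bound in Theorem 3(a) exceeds $\epsilon$ by the factor
$$\exp\big((\sqrt{2\kappa}-o(1))\mu\big)=\exp\big((2-o(1))\sqrt{\kappa\log(1/\epsilon)}\big),$$
which is unbounded. ∎

*Remark 1.* Consider any certificate that assigns to each state a set of allowed inputs and admits a locally bounded Borel selection. The selection is a memoryless controller, so the certificate cannot guarantee a risk below the bounds of Theorems 2(a) and 3(a) on those plants. This covers the fixed-horizon, fixed-margin condition of [1], with any certificate function and any rate function. It also covers both the additive and the optimization-based controllers built from that condition. With $s$ large in Theorem 2, all such controllers fail in nearly every window, although the specification is feasible with risk tending to zero.

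## VI. Conclusion

We determined the worst-case cost of memoryless control for the two fixed-horizon specifications of [1], for uniformly elliptic plants with bounded inputs. For forward invariance, the cost is a factor that does not depend on the risk level and grows as $\kappa/\log\kappa$. For forward convergence, it is a shift of $\sqrt{2\kappa}$ in the Gaussian quantile, which becomes an unbounded factor at small risk. No change to a certificate on the current state can remove these losses. In our examples, one random bit or one timer is enough to obtain the gain.

The upper bounds concern steady-state risk and stabilizing benchmarks. They show that a good feedback exists, but not that the particular inequality of [1] produces it. The exact value of $\Gamma(\kappa)$ at finite $\kappa$ remains open.
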